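\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\MM}{\bar{\mathrm{M}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\title{Localizing the Error of Density-Based Mapper\\ to the Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruscitti and McInnes bound the bottleneck distance between density-based Mapper and the Reeb graph by $r+2\omega(\delta)$. Both terms are set by the worst-sampled part of the space. We replace this bound by a maximum of local errors, to which samples in regular regions contribute nothing. The new bound holds in the universal distance, which dominates the bottleneck and interleaving distances, and it implies the old one with smaller, sharp constants.

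For smooth functions on closed manifolds and a simple square kernel, the error is quadratic in the sampling scale near the critical points. For samples from any doubling measure, a parameter choice computed from the data gives error of order $\rho_n^2$, where $\rho_n$ is the largest radius needed to enclose mass $1/n$ around a critical point. This is minimax optimal, with no logarithmic loss. Finally, we give datasets on which density-based Mapper converges while single-linkage standard Mapper fails for every choice of parameters.
\end{abstract}

\section{Introduction}

A common task in data analysis is to describe the shape of a space $X\subset\RR^d$ that is seen only through a finite sample $\XX_n$ and the values of a function $f:X\to\RR$ on it. \emph{Mapper} \cite{SMC} does this with a graph, which estimates the Reeb graph $R_f(X)$. Real samples are uneven, and a cover fine enough for their dense parts breaks their sparse parts into pieces. For this reason, Ruscitti and McInnes \cite{RM} introduced \emph{density-based Mapper}, whose \emph{kerneled covers} widen where the data is sparse. Their main theorem states that its output $\M$, with single-linkage clustering at scale $\delta$, satisfies
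\begin{equation}\label{e:old}
 d_\Delta(R_f(X),\M)\le r+2\omega(\delta).
\end{equation}
Here $d_\Delta$ is the bottleneck distance, $\omega$ is a modulus of continuity of $f$, and $r$ is the largest range of $f$ on a set of the cover. The hypotheses include that $X$ is a manifold, that $\delta$ is at most a quarter of its reach and convexity radius, that $\delta\ge4d_H(X,\XX_n)$, and that no edge of the Rips graph crosses an overlap of the cover.

The bound \eqref{e:old} cannot see what a variable cover gains. A single large hole in the sample forces both $\delta$ and $r$ to be large, wherever that hole lies. Yet a hole in the middle of a monotone branch should be harmless, as long as it is bridged.

In this article we prove that it is. We give each sample a local error, at most the local half-width of the cover plus the local oscillation of $f$, and we divide the samples into \emph{regular} and \emph{singular} ones. Theorem~\ref{thm:main} bounds the distance to the Reeb graph by the local errors of the singular samples alone. Even if every sample is singular, the right side of \eqref{e:old} drops to $(r+h)/2+\omega(0.51\delta)$, where $h\le r$ is the spacing of the cover. For a $C^2$ function on a closed manifold and a suitable kernel, the bound becomes $O(\delta_*^2+h)$, where $\delta_*$ is the sampling scale near the critical points and $h$ can be as small as one likes (Theorem~\ref{thm:smooth}). For random samples this gives a minimax optimal rate (Theorem~\ref{thm:rate}). For instance, let $f$ be Morse, and let the density be comparable to $\|x-x_0\|^\nu$ for a non-critical point $x_0$ and some $\nu\geq0$. Then \eqref{e:old} gives at best the order $n^{-1/(\dim X+\nu)}$, while our error is of order $n^{-2/\dim X}$ for every $\nu$.

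There is a good deal of earlier work on the convergence of Mapper. The bound \eqref{e:old} extends that of Carri\`ere, Michel and Oudot \cite{CMO} for pullback covers, which rests on \cite{CO,DW}. Interleaving bounds appear in \cite{MW,BBMW,BBS}. The closest result we know is due to Pegoraro, Conforti and Carri\`ere \cite{PCC}. For a pullback cover of a linearly interpolated Rips graph, they obtain an interleaving bound of about $r/2+\omega(\delta/2)$, and twice this in bottleneck distance. They need no overlap condition, and only $\delta\ge2d_H(X,\XX_n)$. All of these bounds are governed by a global resolution or a global sampling radius. Our main contribution is to remove the dependence on both. Several of our tools have precedents. Thickening each point to an interval is the smoothing of \cite{dSMP}, which was allowed to vary in space in \cite{WMSW}. Comparing a proximity graph with a cover of $X$ is the method of \cite{PCC}, and couplings built from unions of products are used in \cite{BBF}. Local convex hulls estimate a manifold to second order in \cite{Divol}, and quadratic errors for \v{C}ech persistence of submanifolds are found in \cite{ACD}.

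Section~\ref{sec:covers} describes covers and graphs of varying scale, and Section~\ref{sec:impl} specifies the kernel and its parameters. The convergence results are proved in Section~\ref{sec:conv}. Section~\ref{sec:examples} shows that our constants are sharp and separates density-based Mapper from standard Mapper.

\section{Locally Scaled Covers}\label{sec:covers}

Throughout, $X$ is a compact metric space, $\XX_n\subset X$ is finite, and $f:X\to\RR$ is of Morse type \cite[\S2.1]{CO}. Then $R_f(X)$ is a finite graph, and the quotient map $\pi:X\to R_f(X)$ has connected fibres. The function induced by $f$, called the \emph{height}, is strictly monotone on each edge. The letters $p,q$ denote samples.

Clusters will be connected components in a graph $G$ with vertex set $\XX_n$. We write $p\sim q$ if $p$ and $q$ are adjacent or equal. Our main example is the graph $G_\delta$ of a \emph{scale function} $\delta:X\to(0,\infty)$, which joins $p$ and $q$ when their distance is at most $(\delta(p)+\delta(q))/2$. A constant $\delta$ gives the Rips graph and ordinary single linkage.

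\subsection{Window Perspective on Mapper}

It helps to describe a cover by the heights at which each sample appears.

\begin{definition}[Ordered cover, window]
An \emph{ordered cover} $\cV$ consists of sets $V_1,\dots,V_N\subset\XX_n$ and heights $m_1<\dots<m_N$, such that for each $p$ the set $\{i\mid p\in V_i\}$ is a non-empty set of consecutive integers. The \emph{window} of $p$ is the closed interval
\[ I_p:=\conv\{m_i\mid p\in V_i\}. \]
The \emph{resolution} of $\cV$ is $r:=2\max\{|f(p)-m_i|\mid 1\le i\le N,\ p\in V_i\}$, and its \emph{spacing} is $h:=\max_i(m_{i+1}-m_i)$. We say there are \emph{no crossing edges} if $I_p\cap I_q\ne\emptyset$ whenever $p\sim q$; equivalently, the two ends of each edge lie in a common $V_i$.
\end{definition}

A kerneled cover $V_i=\{p\mid K(p,m_i,\rho(p))>\epsilon\}$ in the sense of \cite{RM} is ordered, because the kernel does not increase as its centre moves away from $f(p)$. For \eqref{e:old}, the ranges of $f$ on the sets are assumed to form a \emph{gomic}, a cover by open intervals with no nesting and no triple overlaps, and the heights are the midpoints of these ranges. Our $r$ and $h$ are then at most the $r$ of \eqref{e:old}, and the overlap hypothesis of \eqref{e:old} serves to exclude crossing edges. We allow any number of sets to overlap.

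\begin{definition}[Mapper graphs]
The \emph{multinerve Mapper graph} $\MM$ has a vertex at height $m_i$ for each component of the induced subgraph $G[V_i]$. It has an edge for each component of $G[V_i\cap V_{i+1}]$, joining the two components that contain it. Heights are extended linearly along edges. The \emph{Mapper graph} $\M$ is obtained by identifying parallel edges.
\end{definition}

For $G$ a Rips graph, $\M$ is the graph in \eqref{e:old}.

\begin{proposition}\label{prop:arcs}
The points of $\MM$ at height $t$ correspond to the components of $G[\{p\mid t\in I_p\}]$. If $\lambda_p(t)$ denotes the component containing $p$, then $\lambda_p:I_p\to\MM$ is an edge path parametrized by height. In particular, $\lambda_p=\lambda_q$ on $I_p\cap I_q$ whenever $p\sim q$.
\end{proposition}
\begin{proof}
The set $\{p\mid t\in I_p\}$ is $V_i$ for $t=m_i$, and is $V_i\cap V_{i+1}$ for $m_i<t<m_{i+1}$.
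\end{proof}

So $\MM$ is the disjoint union of the windows, glued along the edges of $G$.

\subsection{Cell Systems}

The following definition is all that we need to relate $G$ to $X$.

\begin{definition}[Cell system]
A \emph{cell system} for $G$ is a family of compact connected sets $C_p\subset X$ with $p\in C_p$, such that:
\begin{enumerate}
\item[(C1)] if $p\sim q$, then $C_p\cap C_q\ne\emptyset$;
\item[(C2)] for each $x\in X$, the set $\{p\mid x\in C_p\}$ is non-empty and induces a connected subgraph of $G$.
\end{enumerate}
\end{definition}

Suppose $X\subset\RR^d$ has reach at least $\tau\in(0,\infty)$, and let $d_X$ be its intrinsic distance. By \cite[Theorem 1]{BLW},
\begin{equation}\label{e:reach}
 d_X(x,y)\le2\tau\arcsin\frac{\|x-y\|}{2\tau}\qquad\text{if }\|x-y\|<2\tau.
\end{equation}
In particular, $d_X(x,y)\le1.01\|x-y\|$ if $\|x-y\|\le\tau/4$. We write $B_X$ for closed intrinsic balls, which are compact and connected, and $B$ for closed Euclidean balls. For subsets of $\RR^d$, $\dist$ is the Euclidean distance.

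\begin{definition}[Admissible scale]
For such an $X$, a scale function $\delta:X\to(0,\tau/4]$ is \emph{admissible} if, for all $x,y\in X$,
\[ |\delta(x)-\delta(y)|\le\|x-y\|/100\qquad\text{and}\qquad\dist(x,\XX_n)\le\delta(x)/100. \]
\end{definition}

\begin{proposition}\label{prop:cells}
\begin{enumerate}
\item Let $\delta$ be constant. Suppose that $X$ is a geodesic space and $s=\delta/2$, or that $X\subset\RR^d$ has reach at least $\tau>\delta/2$ and $s=\tau\arcsin(\delta/2\tau)$. If $s+d_H(X,\XX_n)\le\delta$, then the balls $B_X(p,s)$ are a cell system for $G_\delta$.
\item If $\delta$ is admissible, then the balls $B_X(p,0.51\delta(p))$ are a cell system for $G_\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case, adjacent samples are joined by a path no longer than the sum of their radii, which gives (C1). For (C2), let $q$ be a sample nearest to $x$. It suffices to show that $x\in C_q$, and that $p\sim q$ whenever $x\in C_p$.

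In case 1, $s\ge\delta/2$ forces $d_H(X,\XX_n)\le\delta/2$. So $d_X(x,q)\le s$, by \eqref{e:reach} and the convexity of $\arcsin$ in the Euclidean setting. If $x\in C_p$, the distance from $p$ to $q$ is at most $s+d_H(X,\XX_n)\le\delta$.

In case 2, $d_X(x,q)\le0.0101\delta(x)\le0.51\delta(q)$. If $x\in C_p$, then $\delta(x)\le1.01\delta(p)$. Hence $\|p-q\|\le0.53\delta(p)$ and $\delta(q)\ge0.99\delta(p)$, so $p\sim q$.
\end{proof}

\section{Implementation}\label{sec:impl}

Theorem~\ref{thm:main} applies to every ordered cover without crossing edges. For the rates, we use the following instance of density-based Mapper. As in \cite{RM}, it has a square kernel whose width is read from the spread of $f$ over nearby samples. We use that spread directly, without smoothing or rescaling it.

\medskip\noindent\textbf{Algorithm.} Input: the samples, their values under $f$, a scale function $\delta$, and a spacing $h>0$.
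\begin{enumerate}
\item Build $G=G_\delta$, and compute $\beta(p):=\max_{q\sim p}|f(q)-f(p)|$ for each sample $p$.
\item Let $V_i:=\{p\mid |f(p)-m_i|<\beta(p)+h\}$, where the $m_i$ are consecutive multiples of $h$, enough to include all those for which this set is non-empty.
\item Return the Mapper graph $\M$ of this ordered cover.
\end{enumerate}

Every half-open interval of length $h$ contains a multiple of $h$, so
\begin{equation}\label{e:window}
 \{t\mid|t-f(p)|\le\beta(p)\}\subset I_p\subset\{t\mid|t-f(p)|\le\beta(p)+h\}.
\end{equation}
If $p\sim q$, then $f(p)\in I_p\cap I_q$. Thus there are no crossing edges, however small $h$ is.

\subsection{Parameter Selection}

An admissible scale must be large near holes in the sample. To find the holes without knowing $X$, we use local convex hulls, in the spirit of \cite{Divol}. Let $k=\lceil\log^2n\rceil$, and for $y\in\RR^d$ let $\ell(y)$ be the least radius for which $B(y,\ell(y))$ contains at least $k$ samples. This function is $1$-Lipschitz. Define
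\begin{equation}\label{e:param}
\begin{gathered}
 \hat X:=\bigcup_{p\in\XX_n}\conv\big(\XX_n\cap B(p,\ell(p)/2)\big),\\
 \hat\delta(x):=\ell(x)^{3/2}+\max_{y\in\hat X}\Big(100\dist(y,\XX_n)-\frac{\|x-y\|}{200}\Big),
 \qquad \hat h:=\min_{p\in\XX_n}\hat\delta(p)^2.
\end{gathered}
\end{equation}
These depend only on the positions of the samples. They use no knowledge of $X$, its dimension, or the sampling distribution.

\section{Convergence to the Reeb Graph}\label{sec:conv}

We compare $\MM$ with $R_f(X)$ by exhibiting both as Reeb graphs of a single space, under two functions that differ only near the singular samples.

\subsection{Couplings and Bottleneck Distance}

All graphs below are finite, and their edges are parametrized by height. The distance $d_\Delta$ compares their extended persistence diagrams: points of the same type and dimension are matched, and unmatched points are sent to the diagonal, with costs in the $\ell^\infty$ norm \cite[\S2.2]{CO}.

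\begin{definition}[Universal distance \cite{BLM}]
A \emph{coupling} of graphs $F$ and $F'$ is a compact polyhedron $Z$ with piecewise linear surjections onto $F$ and $F'$ that have connected fibres. Its \emph{cost} is the largest difference between the heights of the two images of a point of $Z$. The \emph{universal distance} $d_U(F,F')$ is the infimum of the costs of couplings.
\end{definition}

Fibre products of couplings give the triangle inequality for $d_U$, and $d_U$ dominates the interleaving and functional distortion distances \cite[\S3]{BLM}. That reference treats connected graphs, and one applies it to each component of $Z$.

\begin{proposition}\label{prop:dist}
We have $d_\Delta\le d_U$, and $d_U(\MM,\M)\le h/2$.
\end{proposition}
\begin{proof}
Given a coupling, pull both heights back to $Z$. As the fibres are connected, the Reeb graphs of these two piecewise linear functions are $F$ and $F'$. The diagram of a Reeb graph consists of the parts $\mathrm{Ord}_0$, $\mathrm{Ext}_0^+$, $\mathrm{Rel}_1$ and $\mathrm{Ext}_1^-$ of the diagram of the function \cite[\S2.4]{CO}. Each part is $1$-Lipschitz with respect to the supremum norm \cite{CEH}. This proves the first claim.

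Let $\phi:\MM\to\M$ identify parallel edges. Let $Z\subset\MM\times\M$ consist of the pairs $(v,\phi(v))$ for vertices $v$, and the squares $E\times\phi(E)$ for closed half-edges $E$. The fibre over $y\in\MM$ is a union of connected sets containing $\phi(y)$. The fibre over the midpoint of an edge of $\M$ is a union of whole parallel edges. The fibre over any other point of $\M$ is a vertex together with some half-edges at that vertex. So $Z$ is a coupling, and its cost is at most $h/2$.
\end{proof}

\subsection{Regular and Singular Samples}

Fix a cell system, an ordered cover, and any integer $j\ge1$. Let $W_p$ be the union of the cells of all samples within $j+1$ edges of $p$. We will take $j=1$ in the applications; larger values suit wider kernels.

\begin{definition}[Local error, regular sample]
The \emph{local error} of $p$ is
\[ e(p):=\max\{|f(x)-t|\mid x\in C_p,\ t\in I_p\}. \]
The sample $p$ is \emph{regular} if:
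\begin{enumerate}
\item[(R1)] $f(C_p)\subset I_p$;
\item[(R2)] for each $t\in I_p$, there is a path of at most $j$ edges from $p$ to a sample $q$ with $t\in f(C_q)$, all of whose vertices have $t$ in their windows;
\item[(R3)] if $x,y\in W_p$ and $f(x)=f(y)$, then $\pi(x)=\pi(y)$.
\end{enumerate}
Otherwise $p$ is \emph{singular}. We set $\bar e(p):=\max\{e(q)\mid q\sim p,\ q\text{ singular}\}$. Here and below, an empty maximum is $0$.
\end{definition}

Informally, the window of a regular sample is neither too short nor too long, and the level sets of $f$ do not branch nearby. Nothing requires the cell or the window to be small.

\begin{proposition}\label{prop:section}
For each regular $p$ there is a path $\alpha_p:I_p\to R_f(X)$, parametrized by height, such that:
\begin{enumerate}
\item[(a)] $\pi(x)=\alpha_p(f(x))$ for all $x\in C_p$;
\item[(b)] if $q\sim p$ is also regular, then $\alpha_p=\alpha_q$ on $I_p\cap I_q$;
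\item[(c)] for each $t\in I_p$ there is a sample $q$ with $\alpha_p(t)\in\pi(C_q)$, $t\in I_q$ and $\lambda_q(t)=\lambda_p(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By (R3), the height is injective on the compact set $\pi(W_p)$, so it has a continuous inverse on $f(W_p)$. By (R2), $I_p\subset f(W_p)$. Let $\alpha_p$ be the restriction of this inverse to $I_p$. Then (a) follows from (R1), and (c) follows from (R2) and Proposition~\ref{prop:arcs}. For (b), apply (R2) to $q$. It gives a point of value $t$ in a cell within $j$ edges of $q$, and this point lies in $W_p\cap W_q$.
\end{proof}

\subsection{Convergence of Density-Based Mapper}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a Morse-type function on a compact metric space $X$. Let $G$ be a graph on $\XX_n\subset X$ with a cell system, and let $\cV$ be an ordered cover with spacing $h$ and no crossing edges. Put
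\[ e_*:=\max\{e(p)\mid p\text{ is singular}\}. \]
Then
\[ d_U(R_f(X),\MM)\le e_*\qquad\text{and}\qquad d_U(R_f(X),\M)\le e_*+h/2, \]
and the same bounds hold for $d_\Delta$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dist}, it is enough to couple $R_f(X)$ with $\MM$ at cost at most $e_*$. Let $Z:=\bigcup_pZ_p\subset R_f(X)\times\MM$, where
\[
 Z_p:=\begin{cases}
 \pi(C_p)\times\lambda_p(I_p),&p\text{ singular},\\
 \{(\alpha_p(u),\lambda_p(t))\mid u,t\in I_p,\ |u-t|\le\bar e(p)\},&p\text{ regular}.
 \end{cases}
\]
On $Z_p$ the two heights differ by at most $\bar e(p)\le e_*$. A compact connected subset of a finite graph is a finite union of closed segments and points, so $Z$ is a compact polyhedron with piecewise linear projections. It remains to show that all fibres are non-empty and connected.

\emph{Fibres over $\MM$.} Let $y\in\MM$ have height $t$. By Proposition~\ref{prop:arcs}, the samples $p$ with $t\in I_p$ and $\lambda_p(t)=y$ induce a non-empty connected subgraph. The fibre over $y$ is the union, over these $p$, of the non-empty connected sets
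\[
 F_p:=\begin{cases}\pi(C_p),&p\text{ singular},\\
 \{\alpha_p(u)\mid u\in I_p,\ |u-t|\le\bar e(p)\},&p\text{ regular}.\end{cases}
\]
So it suffices to show that $F_p\cap F_q\ne\emptyset$ when two such samples are adjacent. By (C1), choose $x\in C_p\cap C_q$. If both are singular, then $\pi(x)$ is a common point. If both are regular, then $\alpha_p(t)=\alpha_q(t)$ is one, by (b). If $p$ is regular and $q$ is singular, then $|f(x)-t|\le e(q)\le\bar e(p)$, so (a) shows that $\pi(x)$ is a common point.

\emph{Fibres over $R_f(X)$.} Let $z\in R_f(X)$ have height $u$, and let $Q:=\{p\mid z\in\pi(C_p)\}$. By (C2), $Q$ is non-empty. Suppose $Q$ splits into two non-empty parts with no edge between them. The cells of the two parts cut out two non-empty closed sets covering $\pi^{-1}(z)$, and these are disjoint by (C2). This is impossible, as $\pi^{-1}(z)$ is connected. Hence $G[Q]$ is connected.

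Let $F'_p:=\{y\mid(z,y)\in Z_p\}$. For singular $p$, this is $\lambda_p(I_p)$ if $p\in Q$, and is empty otherwise. For regular $p$, it is
\[ \{\lambda_p(t)\mid t\in I_p,\ |u-t|\le\bar e(p)\} \]
if $u\in I_p$ and $\alpha_p(u)=z$, and is empty otherwise. By (R1) and (a), the first alternative holds for all regular $p\in Q$. Thus each $F'_p$ is connected, and it is non-empty for $p\in Q$.

Let $p,q\in Q$ be adjacent. As there are no crossing edges, we can choose $t\in I_p\cap I_q$. If both are singular, then $\lambda_p(t)=\lambda_q(t)$ lies in $F'_p\cap F'_q$. The same holds if $p$ is regular and $q$ is singular, because $u\in f(C_q)$ gives $|u-t|\le e(q)\le\bar e(p)$. If both are regular, then $\lambda_p(u)=\lambda_q(u)$ is a common point. Therefore $\bigcup_{p\in Q}F'_p$ is non-empty and connected.

Finally, suppose $p\notin Q$ and $F'_p\ne\emptyset$. Then $p$ is regular and $\alpha_p(u)=z$. By (c), there is $q\in Q$ with $u\in I_q$ and $\lambda_q(u)=\lambda_p(u)$. This point lies in $F'_p\cap F'_q$, so the whole fibre is connected.
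\end{proof}

The proof gives a pointwise statement as well: the coupling preserves heights exactly on $Z_p$, unless $p$ is singular or has a singular neighbour. If we discard all the local information, we get a global bound.

\begin{corollary}\label{cor:global}
In the setting of Proposition~\ref{prop:cells}(1), every ordered cover without crossing edges satisfies
\[ d_U(R_f(X),\MM)\le\frac r2+\omega(s),\qquad d_U(R_f(X),\M)\le\frac{r+h}2+\omega(s). \]
\end{corollary}
\begin{proof}
For $x\in C_p$ and $t\in I_p$, we have $|f(x)-f(p)|\le\omega(s)$ and $|f(p)-t|\le r/2$.
\end{proof}

\begin{remark}
Under the hypotheses of \eqref{e:old} we have $s\le0.51\delta$, hence $s+d_H(X,\XX_n)\le\delta$. So Corollary~\ref{cor:global} implies \eqref{e:old}. It needs no manifold structure, no convexity radius, and no bound on how many sets overlap.
\end{remark}

\subsection{Convergence for Smooth Functions}

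In the rest of this section, $X\subset\RR^d$ is a compact smooth submanifold of positive dimension, without boundary. We show that the Algorithm makes a sample regular wherever the gradient is large compared with the local scale. We have not tried to optimize the numerical constants.

\begin{theorem}\label{thm:smooth}
Let $f$ be a $C^2$ Morse-type function on $X$ whose Riemannian Hessian has norm at most $\Lambda$. Let $\delta$ be admissible, and put
\[ \delta_*:=\max\{\delta(p)\mid p\in\XX_n,\ \|\nabla f(p)\|\le1000\Lambda\delta(p)\}. \]
For every $h>0$, the output of the Algorithm satisfies
\[ d_\Delta(R_f(X),\M)\le d_U(R_f(X),\M)\le2000\Lambda\delta_*^2+20h. \]
\end{theorem}
\begin{proof}
Use the cells of Proposition~\ref{prop:cells}(2), and $j=1$. Fix $p$, and abbreviate $\delta=\delta(p)$ and $\gamma=\|\nabla f(p)\|$. If $q\sim p$, then $\|p-q\|\le\delta/0.995$, so $d_X(p,q)\le1.02\delta$ and $\delta(q)\le1.02\delta$. Applying this twice gives $W_p\subset B_X(p,3\delta)$.

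We claim that $p$ is regular if $\gamma>1000\Lambda\delta$ and $\gamma\delta\ge10h$. Since $\|\nabla f\|$ is $\Lambda$-Lipschitz for $d_X$, in this case
\[ 0.99\gamma\le\|\nabla f\|\le1.01\gamma\qquad\text{on }B_X(p,10\delta). \]

\emph{Condition (R3).} Let $x,y\in B_X(p,3\delta)$ have the same value $t$. On this ball, $|f-t|\le6.06\gamma\delta$. Move each of its points to level $t$ by the flow of $\nabla f/\|\nabla f\|^2$. Each point travels a distance less than $7\delta$, and so stays in $B_X(p,10\delta)$. We obtain a continuous map from a connected set into $f^{-1}(t)$ that fixes $x$ and $y$. Hence $\pi(x)=\pi(y)$.

\emph{Condition (R1).} Follow the gradient curve upwards from $p$ for length $0.9\delta$. The endpoint is within intrinsic distance $0.011\delta$ of a sample $q$. Then $\|p-q\|\le0.911\delta$ and $\delta(q)\ge0.99\delta$, so $q\sim p$. Moreover,
\begin{equation}\label{e:step}
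 0.87\gamma\delta\le f(q)-f(p)\le0.93\gamma\delta.
\end{equation}
So $\beta(p)$ and $\beta(q)$ are both at least $0.87\gamma\delta$. As $|f-f(p)|\le0.52\gamma\delta$ on $C_p$, condition (R1) follows from \eqref{e:window}.

\emph{Condition (R2).} We have $\beta(p)\le1.04\gamma\delta$, so every $t\in I_p$ satisfies $|t-f(p)|\le1.14\gamma\delta$. By the symmetry $f\mapsto-f$, assume $t\ge f(p)$. Following gradient curves shows that $f(C_p)$ and $f(C_q)$ contain all values within $0.49\gamma\delta$ of $f(p)$ and $f(q)$, respectively. If $t-f(p)\le0.49\gamma\delta$, the trivial path at $p$ will do. Otherwise \eqref{e:step} gives $|t-f(q)|\le0.44\gamma\delta$. Then $t\in f(C_q)\cap I_q$, and the edge from $p$ to $q$ will do. This proves the claim.

For any sample $p$, the second inclusion in \eqref{e:window} gives
\[ e(p)\le(0.51+1.02)\,\delta\,(\gamma+1.02\Lambda\delta)+h\le1.6(\gamma\delta+\Lambda\delta^2)+h. \]
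Let $p$ be singular. If $\gamma\le1000\Lambda\delta$, then $e(p)\le1602\Lambda\delta_*^2+h$. If not, the claim gives $\gamma\delta<10h$, hence $\Lambda\delta^2<h/100$ and $e(p)\le18h$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Convergence for Random Samples}

Let $\XX_n$ consist of $n$ independent draws from a Borel probability measure $\mu$ on $X$. We assume that $\mu$ is \emph{doubling}: for some $L$, we have $\mu(B(x,2s))\le L\mu(B(x,s))$ for all $x\in X$ and $s>0$. This allows, for example, densities that vanish like any power of the distance to a finite set. There are then constants $a,b,c_0>0$ with
\begin{equation}\label{e:growth}
 c_0(s'/s)^a\le\frac{\mu(B(x,s'))}{\mu(B(x,s))}\le c_0^{-1}(s'/s)^b
 \qquad(x\in X,\ 0<s\le s'\le2\diam X).
\end{equation}
The upper bound follows by iterating the doubling condition. For the lower bound, when $s$ is small choose $y\in X$ with $\|x-y\|=3s$. The ball $B(y,s)$ lies in $B(x,4s)\setminus B(x,s)$ and has mass at least $L^{-2}\mu(B(x,s))$. Thus $\mu(B(x,4s))\ge(1+L^{-2})\mu(B(x,s))$, and we iterate again. Define
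\[ \rho_n(x):=\min\{s>0\mid\mu(B(x,s))\ge1/n\}. \]
By \eqref{e:growth}, $\mu$ has no atoms, and $\rho_n(x)=O(n^{-1/b})$ uniformly in $x$. As usual, $Y_n=O_P(y_n)$ means that $Y_n/y_n$ is bounded in probability.

\begin{proposition}\label{prop:random}
Fix $c\in X$ and $0<\eta\le1/40000$, and let
\[ H_c:=\max_{x\in X}\big(\dist(x,\XX_n)-\eta\|x-c\|\big). \]
Then $H_c=O_P(\rho_n(c))$. With probability tending to one, the scale $\hat\delta$ of \eqref{e:param} is admissible and satisfies
\begin{equation}\label{e:local}
 \hat\delta(x)\le100H_c+101\rho_n(c)+201\eta\|x-c\|\qquad\text{for all }x\in X.
\end{equation}
\end{proposition}
\begin{proof}
Below, $C$ denotes constants that depend only on $X$, $\mu$ and $\eta$, and $n$ is large.

\emph{Holes near $c$.} Let $u\ge1$ and $s_i:=2^iu\rho_n(c)$. Suppose $H_c>s_0$, let $x$ attain the maximum, and let $i\ge0$ be least with $\|x-c\|\le s_i$. Then $\dist(x,\XX_n)>\eta s_i/2$ and $s_i\le2\diam X$. For each $i$, fix in advance a maximal $(\eta s_i/4)$-separated subset of $X\cap B(c,s_i)$. It has at most $C$ points, and for the $i$ just found, the ball of radius $\eta s_i/4$ around one of them contains no sample. By doubling and \eqref{e:growth}, each of these balls has mass at least $(2^iu)^a/(Cn)$. Therefore
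\[ \mathbb P\big(H_c>u\rho_n(c)\big)\le\sum_{i\ge0}C\exp\big(-(2^iu)^a/C\big), \]
which tends to $0$ as $u\to\infty$, uniformly in $n$.

\emph{The radius $\ell$.} Let $\mu_n$ be the empirical measure. By the relative Vapnik--Chervonenkis inequalities \cite[\S5.1]{BBL}, with probability tending to one, every closed Euclidean ball $B$ satisfies
\[ \big|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}\big|\le C\sqrt{\log n/n}. \]
We work on this event, as is standard for nearest neighbour radii \cite{CD}. For $x\in X$, the ball $B(x,\ell(x))$ has mass at least $k/(2n)$, so $\ell(x)>0$. The ball $B(x,\ell(x)/100)$ then has mass at least $L^{-7}k/(2n)$, and contains a sample because $k/\log n\to\infty$. Also, a ball of mass at least $2k/n$ contains at least $k$ samples. With \eqref{e:growth}, this gives
\begin{equation}\label{e:knn}
 \dist(x,\XX_n)\le\ell(x)/100,\qquad\ell(x)\le Ck^{1/a}\rho_n(x)\qquad(x\in X).
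\end{equation}
Hence $\ell\to0$ uniformly on $X\cup\hat X$, the function $\ell^{3/2}$ is $\eta$-Lipschitz on that set, and $\ell(c)^{3/2}\le\rho_n(c)$. In particular,
\begin{equation}\label{e:pilot}
 \ell(y)^{3/2}\le\rho_n(c)+\eta\|y-c\|\qquad(y\in X\cup\hat X).
\end{equation}

\emph{The set $\hat X$.} We show that
\begin{equation}\label{e:hull}
 \dist(y,X)\le C\ell(y)^2\quad(y\in\hat X),\qquad\dist(x,\hat X)\le C\ell(x)^2\quad(x\in X).
\end{equation}
Let $y$ be a convex combination of samples $p_i\in B(p,\ell(p)/2)$. Then $\ell(p)\le2\ell(y)$. The nearest-point projection $\Pi$ onto $X$ is smooth near $X$, so
\[ p_i=\Pi(p_i)=\Pi(y)+D\Pi(y)(p_i-y)+O(\ell(p)^2). \]
Averaging gives $y=\Pi(y)+O(\ell(p)^2)$, which is the first estimate.

Now let $x\in X$ and $Q:=\XX_n\cap B(x,0.4\ell(x))$. By \eqref{e:knn}, $Q\subset B(p,\ell(p)/2)$ for a sample $p$ nearest to $x$, so $\conv Q\subset\hat X$. Split a unit vector $v$ into its parts $v_T$ and $v_N$ tangent and normal to $X$ at $x$. Some $q\in Q$ has $\langle q-x,v_T\rangle\ge0$. Indeed, if $v_T\ne0$, follow the geodesic from $x$ in the direction $v_T$ for length $\ell(x)/4$, and use \eqref{e:knn} to find a sample within $\ell(x)/80$ of the endpoint. Every $q\in Q$ has $\langle q-x,v_N\rangle\ge-C\ell(x)^2$. Thus $\max_{q\in Q}\langle q-x,v\rangle\ge-C\ell(x)^2$ for all unit $v$. By convex separation, $\dist(x,\conv Q)\le C\ell(x)^2$.

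\emph{Admissibility.} On $X$, the function $\hat\delta$ has Lipschitz constant at most $\eta+1/200\le1/100$. It is at most $51\max_X\ell$, which tends to $0$. By \eqref{e:hull},
\[ \hat\delta(x)\ge\ell(x)^{3/2}+100\dist(x,\XX_n)-C\ell(x)^2>100\dist(x,\XX_n). \]

\emph{The local bound.} For $y\in\hat X$, equations \eqref{e:hull} and \eqref{e:pilot} give
\[ \dist(y,\XX_n)\le H_c+\eta\|y-c\|+C\ell(y)^2\le H_c+\rho_n(c)+2\eta\|y-c\|. \]
Since $200\eta\le1/200$, the maximum in the definition of $\hat\delta(x)$ is at most $100(H_c+\rho_n(c))+200\eta\|x-c\|$. Adding \eqref{e:pilot} at $x$ proves \eqref{e:local}.
\end{proof}

To state optimality we need a class of functions. Fix a smooth Morse function $f_0$ on $X$ with critical set $S$, and put
\[ \rho_n:=\max_{c\in S}\rho_n(c). \]
As the critical points are non-degenerate, there is $\kappa>0$ with $\|\nabla f_0(x)\|\ge\kappa\dist(x,S)$ on $X$. Let $\cF_n$ be the class of Morse functions $f$ on $X$ with Hessian norm at most $\Lambda$ and
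\[ \|\nabla f(x)\|\ge\kappa\,(\dist(x,S)-\rho_n)\qquad\text{for all }x\in X. \]
We fix $\Lambda$ large enough in terms of $X$ and $f_0$; in particular, $f_0\in\cF_n$ for all $n$.

\begin{theorem}\label{thm:rate}
Let $\mu$ be a doubling probability measure on $X$.
\begin{enumerate}
\item The output $\M_f$ of the Algorithm for the function $f$, with the parameters \eqref{e:param}, satisfies
\[ \sup_{f\in\cF_n}d_U(R_f(X),\M_f)=O_P(\rho_n^2). \]
\item There is $A>0$ such that, for all large $n$, every estimator $\hat R$ computed from the pairs $(p,f(p))_{p\in\XX_n}$ satisfies
\[ \sup_{f\in\cF_n}\mathbb P\big(d_\Delta(R_f(X),\hat R)\ge A\rho_n^2/2\big)\ge1/8. \]
This holds even if $X$ and $\mu$ are known.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bound, let $T:=1000\Lambda/\kappa$, and choose $\eta\le1/40000$ with $201\eta T\le1/2$. Apply Proposition~\ref{prop:random} at each of the finitely many $c\in S$. Suppose $f\in\cF_n$ and $\|\nabla f(p)\|\le1000\Lambda\hat\delta(p)$. Then $\|p-c\|\le\rho_n+T\hat\delta(p)$ for some $c\in S$, and \eqref{e:local} gives $\hat\delta(p)\le200H_c+203\rho_n$. Hence $\delta_*=O_P(\rho_n)$, uniformly in $f$. A sample $p$ nearest to $c$ has $\hat\delta(p)\le2\hat\delta(c)$ by admissibility, so $\hat h=O_P(\rho_n^2)$ as well. Now apply Theorem~\ref{thm:smooth}.

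For the lower bound we use Le Cam's two-point method. Let $c\in S$ attain $\rho:=\rho_n$. There is $A>0$, independent of $n$, with $|f_0-f_0(c)|\le A\rho^2$ on $X\cap B(c,\rho)$. Fix a smooth $\psi:\RR^d\to[0,1]$ supported in $B(0,1/2)$ with $\psi(0)=1$, and consider
\[ f_0(x)+4A\rho^2\,\psi\big((x-c)/\rho\big). \]
Its Hessian is bounded independently of $n$. For large $n$, an arbitrarily $C^2$-small perturbation supported in the interior of $B(c,\rho)$ turns it into a Morse function $f_1\in\cF_n$. The maximum $t^*$ of $f_1$ on $X\cap B(c,\rho)$ satisfies $3A\rho^2\le t^*-f_0(c)\le6A\rho^2$, while $f_1\le f_0(c)+A\rho^2$ on the boundary sphere.

A superlevel component born in the ball at level $t^*$ cannot leave the ball until the level falls to $f_0(c)+A\rho^2$. So the diagram of $R_{f_1}(X)$ has a point, of type $\mathrm{Rel}_1$ or $\mathrm{Ext}_0^+$, with one coordinate $t^*$ and the other at most $f_0(c)+A\rho^2$. Its distance to the diagonal is at least $A\rho^2$. All coordinates in the diagram of $R_{f_0}(X)$ are critical values of $f_0$, and for large $n$ these differ from $t^*$ by at least $3A\rho^2$. Hence $d_\Delta(R_{f_0}(X),R_{f_1}(X))\ge A\rho^2$.

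The interior of $B(c,\rho)$ has mass at most $1/n$. It contains no sample with probability at least $(1-1/n)^n\ge1/4$, and then $f_0$ and $f_1$ produce the same data. On that event, $\hat R$ is at distance at least $A\rho^2/2$ from one of the two Reeb graphs. So for one of the two functions, this error has probability at least $1/8$.
\end{proof}

If $\mu$ has a density bounded above and below near $S$, the rate is $n^{-2/\dim X}$, whatever the doubling measure does elsewhere. This does not conflict with the slower minimax rate of \cite{CMO}, whose class contains all Morse-type functions with a given modulus of continuity.

\section{Worked Examples}\label{sec:examples}

\subsection{Verifying That the Global Bound Is Sharp}

Fix an integer $k\ge1$ and $\delta>0$, and let $H=(2k+1)\delta$. Let $X$ be a geodesic circle of length $2H$, and let $f$ be the distance to a base point, so that we can take $\omega(s)=s$. Sample both points at each height $(i+\frac12)\delta$, for $0\le i\le2k$. Let $V_1$ and $V_2$ hold the samples with $i\le k$ and $i\ge k$, with heights at the midpoints of their ranges. Corollary~\ref{cor:global} applies with $s=\delta/2$ and $r=h=k\delta$.

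The Reeb graph is a loop spanning $[0,H]$. The graph $\MM$ is a loop spanning $[m_1,H-m_1]$, where $m_1=(r+\delta)/2$, and $\M$ is a single edge. Their bottleneck distances to the Reeb graph are $(r+\delta)/2$ and $H/2=(r+h+\delta)/2$. So both bounds of Corollary~\ref{cor:global}, and hence both bounds of Theorem~\ref{thm:main}, are attained, even in $d_\Delta$.

\subsection{Separating Density-Based Mapper from Standard Mapper}

An experiment in \cite{RM} places a small, densely sampled loop beside a sparse component, and finds that density-based Mapper succeeds for more parameters than standard Mapper. In the following variant, standard Mapper succeeds for none.

Let $X=Y_1\cup Y_2\subset\RR^5$, where
\[ Y_1=\{(\cos\theta,\sin\theta,0,0,0)\},\qquad Y_2=\{(0,0,\cos\theta,\sin\theta,3)\}. \]
This has reach $1$. Let $w=10^{-7}$ and $f(x)=x_2+wx_4$, so that $\Lambda=1$. The Reeb graph has two loops, spanning $[-1,1]$ and $[-w,w]$. Let $X_0$ be $X$ with the gaps $\{x\in Y_1\mid|f(x)|<w\}$ removed. For $0<\sigma\le10^{-6}$, let $\XX_n$ be a finite $(\sigma/100)$-dense subset of $X_0$. We take it symmetric under the reflection that negates $x_1$ and $x_3$, and without fixed points of that reflection. Define
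\[ \delta(x):=\max\{\sigma,\ 10^{-4}-|f(x)|/100\}\ \text{ on }Y_1,\qquad\delta(x):=\sigma\ \text{ on }Y_2. \]

\begin{proposition}\label{prop:sep}
With this scale and $h=\sigma^2$, the output of the Algorithm is within $2020\sigma^2$ of $R_f(X)$ in $d_U$, and it has at least two independent cycles. In contrast, take the pullback of any gomic, and let $G$ be either $G_\delta$ or a Rips graph at any scale. Then $\MM$ and $\M$ have at most one independent cycle, and their bottleneck distance to $R_f(X)$ is at least $w$.
\end{proposition}
\begin{proof}
The scale is admissible, since a point in a gap is within $3w$ of a sample and has $\delta(x)/100>9w$. If $\delta(x)>\sigma$, then $x\in Y_1$ and $|f(x)|<0.01$, so $\|\nabla f(x)\|>0.99>1000\delta(x)$. Hence $\delta_*\le\sigma$, and Theorem~\ref{thm:smooth} gives the bound $2020\sigma^2<w$. The number of $\mathrm{Ext}_1$ points of a graph is its first Betti number, so a graph with at most one independent cycle is at bottleneck distance at least $w$ from $R_f(X)$. It remains to count cycles for a pullback cover, and it suffices to do so for $\MM$.

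Every point of $Y_1$ is at distance $\sqrt{11}$ from every point of $Y_2$. A Rips graph at scale at least $\sqrt{11}$ is complete, and then $\MM$ has no cycle. Otherwise no edge joins the circles, and we study them separately. List the samples on one side of a circle as $p_1,p_2,\dots$ by increasing height, with mirror images $p_1',p_2',\dots$. Then:
\begin{enumerate}
\item[(i)] if $i<j<l$ and $p_i\sim p_l$, then $p_i\sim p_j\sim p_l$;
\item[(ii)] if $p_i\sim p_l'$, then $p_i\sim p_l$, and either $p_i\sim p_i'$ or $p_l\sim p_l'$;
\item[(iii)] the $p_i$ with $p_i\sim p_i'$ form an initial segment of those with $f<0$, together with a final segment of those with $f\ge0$.
\end{enumerate}
For Rips graphs these follow by comparing chords, using $2\|p_i-p_l'\|\ge\|p_i-p_i'\|+\|p_l-p_l'\|$ for (ii). In $G_\delta$, edges between the two sides occur only where $\delta=\sigma$, so (ii) and (iii) still hold. So does (i), because $\delta$ is $\frac1{100}$-Lipschitz and, on such short arcs, $\|p_i-p_j\|\le\|p_i-p_l\|-\frac12\|p_j-p_l\|$, and likewise with $i$ and $l$ exchanged.

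For a pullback cover, $I_{p_i}=I_{p_i'}$, and both endpoints of $I_{p_i}$ are non-decreasing in $i$. By (i) and (ii), the gluing in Proposition~\ref{prop:arcs} is therefore generated by edges between consecutive samples and edges between mirror images. Split $p_1,p_2,\dots$ into maximal runs in which consecutive samples are adjacent and have intersecting windows. The windows of a run glue to a single interval. It is attached to its mirror copy along the union $J$ of the windows of those $p_i$ in the run with $p_i\sim p_i'$. By (iii), $J$ has at most two components. The run contributes one cycle if $J$ has two components, and none otherwise. In the first case the run has samples with $f<0$ and with $f\ge0$, so each circle contributes at most one cycle.

If $Y_1$ contributes a cycle, the two samples bordering a gap have their values in a common interval of the gomic. That interval contains $[-w,w]=f(Y_2)$. All windows on $Y_2$ then share a point, so $Y_2$ contributes no cycle.
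\end{proof}

As $\sigma\to0$, density-based Mapper converges to $R_f(X)$, although neither $r$ nor $d_H(X,\XX_n)$ tends to zero. The example also bears on a question of \cite[\S6.2]{RM}: for a fixed $f$, can a density-based Mapper graph fail to be a Mapper graph? When the sample and the clustering graph are fixed too, the answer is yes.

\section{Conclusions and Future Research}

\subsection{Conclusions}

The error of density-based Mapper is controlled by its singular samples, in the largest stable distance on Reeb graphs. This implies the bound of \cite{RM} with sharp constants and weaker hypotheses. For smooth functions and a suitable kernel, only the sampling near the critical points matters, and the spacing of the cover can be made arbitrarily small. Parameters computed from the data then attain the minimax rate.

\subsection{Future Research}

Our results concern noise-free samples and clustering by connected components. The rates also require a manifold without boundary, although Theorem~\ref{thm:main} does not. Extending them to boundaries would be useful when $f$ is time. The numerical constants in Theorem~\ref{thm:smooth} and in \eqref{e:param} are large, and we have not studied the cost of computing $\hat\delta$ or run experiments. It would be valuable to find a practical rule with the same guarantee, and to treat clustering methods such as DBSCAN and HDBSCAN.

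\end{document}
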